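# The Bucket Effect in Stochastic Nash Equilibrium: Sharp Requirements on Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, which sample sizes allow an approximate stochastic Nash equilibrium to be found when each of $M\ge 10$ players has a separate sample of its own uncertainty. Strategies lie in $[0,1]$, each cost is convex in the player's own strategy, expected marginal costs are bounded and Lipschitz, and sampled marginal costs have bounded variance. No contraction or monotonicity is assumed, and computation is unrestricted. For small $\varepsilon$, put $H=M\ln(1/\varepsilon)$. We show that an $\varepsilon$-equilibrium can be guaranteed with constant probability if and only if the smallest sample size is at least of order $\varepsilon^{-2}\ln H$ and the second smallest is at least of order $\varepsilon^{-2}H$. Thus any one player can be exempted from the linear dependence on the number of players, but no two players can, even if all remaining costs are known exactly. We deduce the minimax error for every profile of sample sizes, and show that sample average approximation alone does not guarantee it.

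**Key words.** Stochastic Nash equilibrium; bucket effect; sample average approximation; minimax rate; Browder's theorem.

# 1 Introduction

When the costs in a game are expectations under unknown distributions, an equilibrium has to be estimated from samples. Competing decision makers rarely hold the same amount of data. This paper asks how much each of them needs.

The usual estimator is the sample average approximation (SAA), studied for games by Xu and Zhang [15]. Its finite-sample analysis rests on uniform convergence [1, 14], which requires of every player a sample size proportional to the dimension of the joint strategy space. Under contraction or strong monotonicity, iterative schemes avoid this uniform estimate; see Lei, Shanbhag, Pang and Sen [11], Lei and Shanbhag [10], and Zhao, Chavdarova and Jordan [17]. In convex optimization, dependence on the dimension is a defect of the SAA that other methods do not share [4, 7]. For general games, the lower bounds we know in the literature restrict access to the costs, through queries [2, 9] or noisy communication [12]. They do not apply when each observation reveals an entire sampled cost function.

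Zhang, Wang and Dong [16] considered unequal sample sizes in their variable sample distributed algorithm. In a numerical example they observed a *bucket effect*: as the shortest stave limits what a bucket holds, the player with the least data limits the quality of the computed equilibrium. This leaves open whether the effect belongs to the method or to the problem, and what its quantitative form is.

We answer both questions for the class of games in Section 2. Let $N_1\le N_2\le\dots\le N_M$ be the sample sizes, with $M\ge10$. Up to absolute constants, the smallest regret that can be guaranteed to all players with probability $3/4$ is

$$
\min\left\{1,\ \sqrt{\frac{\ln\big(M\ln(eN_1)\big)}{N_1}}+\sqrt{\frac{M\ln(e+N_2/M)}{N_2}}\right\}.\tag{1.1}
$$

The shortest stave carries only a logarithm of the number of players. The full dimension is carried by the *second* shortest. At a fixed small accuracy, one poorly informed player among perfectly informed rivals needs of order $\ln M$ observations. If there are two such players, one of them needs of order $M$.

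The proofs use several known ideas. The upper bound combines Browder's theorem [3], which underlies homotopy methods for games [8], with the median of means [13]. The second lower bound adapts the line-following constructions of Hirsch, Papadimitriou and Vavasis [9] and Chen and Deng [5]. The use of auxiliary players to read the digits of a strategy comes from Daskalakis, Goldberg and Papadimitriou [6]. Since we allow unlimited computation, a long line is not in itself an obstacle. We construct unbiased sampling noise under which its true end is indistinguishable from many false ends.

Section 2 describes the model. Section 3 gives the algorithm and the sufficient sample sizes. Section 4 proves their necessity and derives (1.1). Section 5 treats the SAA and more regular games, and Section 6 concludes.

# 2 Stochastic Nash Equilibrium with Unequal Sample Sizes

## 2.1 Description

Player $i\in I=\{1,\dots,M\}$ chooses $x_i\in[0,1]$, and $X=[0,1]^M$. The player's expected cost is

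$$F_i(x)=\mathbb E[f_i(x,\xi_i)],$$

where $f_i$ is known and the distribution $P_i$ of $\xi_i$ is unknown. Write $G_i=\partial f_i/\partial x_i$ and $g_i(x)=\mathbb E[G_i(x,\xi_i)]$. We impose the following conditions for all $i\in I$ and $x,y\in X$.

**(A1)** The cost $f_i$ is integrable in $\xi_i$, and convex and differentiable in $x_i$.

**(A2)** $|g_i(x)|\le1$ and $|g_i(x)-g_i(y)|\le\|x-y\|_\infty$.

**(A3)** $\operatorname{Var}G_i(x,\xi_i)\le1$.

The *regret* and the *gap* of player $i$ are

$$R_i(x)=F_i(x)-\min_{t\in[0,1]}F_i(t,x_{-i}),\qquad \gamma_i(x)=\max_{t\in[0,1]}g_i(x)(x_i-t).$$

Convexity gives $R_i\le\gamma_i\le|g_i|\le1$. By (A2), $\gamma_i$ is $2$-Lipschitz for $\|\cdot\|_\infty$.

## 2.2 Sampling procedures

Player $i$ has $N_i\ge1$ observations from $P_i$, and all observations are independent. A *procedure* is a possibly randomized rule that uses the functions $f_i$ and all the observations to return a profile $\hat x\in X$.

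**Definition 2.1 (Attainable Tolerances)** *Tolerances $(\varepsilon_1,\dots,\varepsilon_M)$ are attainable if, for every family of cost functions, there is a procedure satisfying*

$$\mathbb P\{R_i(\hat x)\le\varepsilon_i\text{ for all }i\in I\}\ge 3/4$$

*under all distributions for which (A1–3) hold.*

We call $s_i=N_i\varepsilon_i^2$ the *stave* of player $i$, and number the players so that $s_1\le s_2\le\dots\le s_M$. Throughout, $\varepsilon$ is an upper bound on the tolerances and

$$H=M\ln(1/\varepsilon).$$

## 2.3 Two standard properties

**Property 1.** (Browder [3]) *Let $Y\subset\mathbb R^d$ be nonempty, compact and convex, and let $T:[0,1]\times Y\to Y$ be continuous. Then $\{(t,y):T(t,y)=y\}$ has a connected subset that meets both $\{0\}\times Y$ and $\{1\}\times Y$.*

Divide the sample of player $i$ into as many disjoint blocks of size $\lceil64/\varepsilon_i^2\rceil$ as possible. Let $\hat g_i(x)$ be the median of the block averages of $G_i(x,\cdot)$.

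**Property 2.** *Under (A3), if $\varepsilon_i\le1$ and $s_i\ge65$, then for each fixed $x$,*

$$\mathbb P\{|\hat g_i(x)-g_i(x)|>\varepsilon_i/4\}\le e^{-s_i/1040}.$$

Indeed, there are $k\ge s_i/130$ blocks. By Chebyshev's inequality, each block average errs by more than $\varepsilon_i/4$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-k/8}$.

# 3 Path Bisection Algorithm

## 3.1 The algorithm

Players $2,\dots,M$ first construct a path of approximate equilibria among themselves, along which $x_1$ travels from $0$ to $1$. The path may be exponentially long, and $x_1$ need not be monotone on it. Player 1 then bisects the path.

Let $n=\lceil4/\varepsilon^2\rceil$, $h=1/n$ and $X_h=\{0,h,\dots,1\}^M$. Two grid points are *adjacent* if their $\|\cdot\|_\infty$ distance is at most $h$.

---

**Algorithm 1:** Path Bisection.

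**Step 1.** Call $x\in X_h$ *admissible* if $\max_{t\in[0,1]}\hat g_i(x)(x_i-t)\le\varepsilon_i/2$ for all $i\ge2$.

**Step 2.** Find a shortest path $x^0,\dots,x^\ell$ of successively adjacent admissible points with $x_1^0=0$ and $x_1^\ell=1$, breaking ties by a fixed rule. If there is none, return any point.

**Step 3.** Set $a=-1$ and $a'=\ell+1$. While $a'-a>1$, put $j=\lfloor(a+a')/2\rfloor$ and proceed as follows.

- If $|\hat g_1(x^j)|\le\varepsilon_1/2$, return $x^j$.
- Otherwise set $a=j$ if $\hat g_1(x^j)<0$, and $a'=j$ if $\hat g_1(x^j)>0$.

**Return:** $x^{\max\{a,0\}}$.

---

Player 1 need not disclose its cost or its sample. At each of $O(H)$ proposed profiles, it reports only whether it wishes to move up, move down or stay.

## 3.2 Accuracy analysis

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $M\ge2$, $0<\varepsilon\le1/e$ and $\varepsilon^2\le\varepsilon_i\le\varepsilon$ for all $i$. Suppose that (A1–3) hold and*

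$$s_1\ge C\ln H,\qquad s_2\ge CH.$$

*Then, with probability at least $3/4$, Algorithm 1 returns a profile with $R_i\le\varepsilon_i$ for all $i\in I$.*

**Proof of Theorem 3.1.** Let $E$ be the event that $|\hat g_i-g_i|\le\varepsilon_i/4$ on $X_h$ for all $i\ge2$. Since $\ln(M|X_h|)=O(H)$, Property 2 gives $\mathbb P(E)\ge7/8$ when $C$ is large. On $E$, every admissible point has $\gamma_i\le3\varepsilon_i/4$ for all $i\ge2$.

We next show that the path exists on $E$. Apply Property 1, with $x_1$ as parameter, to the map whose $i$th coordinate, $i\ge2$, is the projection of $x_i-g_i(x)$ on $[0,1]$. We obtain a connected set $\mathcal C\subset X$ that meets the faces $x_1=0$ and $x_1=1$, and on which $\gamma_i=0$ for all $i\ge2$.

Consider the closed cubes of side $h$ that are centered at grid points and meet $\mathcal C$. Their centers satisfy $\gamma_i\le h\le\varepsilon_i/4$ for $i\ge 2$, so they are admissible. These finitely many cubes cover the connected set $\mathcal C$, so their intersection graph is connected. Intersecting cubes have adjacent centers, and there are centers on both faces. Hence the path exists, and $\ell<|X_h|$.

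Now condition on the samples of players $2,\dots,M$, and suppose that $E$ holds. The path is then fixed. Consider the *ideal* bisection, which never stops early and uses the sign of $g_1$ instead of that of $\hat g_1$, treating zero as positive. It inspects at most $\lceil\log_2(\ell+2)\rceil=O(H)$ points, and these points do not depend on the sample of player 1. For large $C$, Property 2 shows that $|\hat g_1-g_1|\le\varepsilon_1/4$ at all of them with conditional probability at least $7/8$.

On this event, induction shows that Step 3 follows the ideal bisection until it stops. If it stops early, then $\gamma_1\le|g_1|\le3\varepsilon_1/4$ at the output. Otherwise $a'=a+1$, and there are three cases.

- If $a=-1$, then $g_1(x^0)>0$ and $x_1^0=0$, so $\gamma_1(x^0)=0$.
- If $a=\ell$, then $g_1(x^\ell)<0$ and $x^\ell_1=1$, so $\gamma_1(x^\ell)=0$.
- Otherwise $g_1(x^a)<0<g_1(x^{a+1})$, and (A2) gives $\gamma_1(x^a)\le h\le\varepsilon_1$.

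The total failure probability is at most $1/4$. ■

# 4 Necessary Sample Sizes

Neither condition of Theorem 3.1 can be weakened beyond a constant, by any procedure.

**Theorem 4.1** *There are absolute constants $c>0$ and $\varepsilon_0\in(0,1/e]$ with the following property. Let $M\ge10$ and $0<\varepsilon_i\le\varepsilon\le\varepsilon_0$ for all $i$. If*

$$s_1\le c\ln H\qquad\text{or}\qquad s_2\le cH,$$

*then the tolerances are not attainable. This remains true for games with finitely many scenarios and a unique equilibrium, in which only player 1 (in the first case) or only players 1 and 2 (in the second) have random costs.*

## 4.1 From search problems to games

We let the deterministic players magnify the strategies of $r\in\{1,2\}$ poorly informed players by a factor $L$ exponential in $H$. It then suffices to hide the zero of a map on a region of side $L$.

**Definition 4.1 (Search Problem)** *An $(r,L)$-search problem consists of a parameter $\theta$, uniform on a finite set, and for each $\theta$ a map $\varphi_\theta:\mathbb R^r\to\mathbb R^r$, a set $Z_\theta\subset\mathbb R^r$, and a random map $\hat\varphi$ with finitely many realizations, such that:*

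*(a) $\mathbb E[\hat\varphi\mid\theta]=\varphi_\theta$, $|\varphi_\theta|\le1$ and $|\hat\varphi|\le9$, and all these maps are Lipschitz with a fixed absolute constant;*

*(b) for every $u\notin Z_\theta$ there is a coordinate $i$ with either*

$$\varphi_{\theta,i}(u)\ge1/\sqrt2\ \text{ and }\ u_i\ge L/4,\qquad\text{or}\qquad\varphi_{\theta,i}(u)\le-1/\sqrt2\ \text{ and }\ u_i\le3L/4.$$

*The problem is $k$-hard if no rule that sees at most $k$ copies of $\hat\varphi$, independent given $\theta$, finds a point of $Z_\theta$ with probability above $1/4$.*

**Lemma 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$ and $b\ge4$ be integers with $M\ge r(2m+3)$ and $b\varepsilon\le c_0$, and let $L=b^m$. For every $(r,L)$-search problem there are cost functions and a map $\Theta:X\to\mathbb R^r$, both independent of $\theta$, and distributions depending on $\theta$, such that (A1–3) hold and:*

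*(i) players $i>r$ have deterministic costs, while an observation of player $i\le r$ is a copy of $\hat\varphi$ with probability $(70\varepsilon_i)^2$ and is blank otherwise;*

*(ii) if $R_i(x)\le\varepsilon_i$ for all $i\in I$, then $\Theta(x)\in Z_\theta$;*

*(iii) for each $t=(x_1,\dots,x_r)$, the other players have a unique equilibrium among themselves. At this profile $\Theta=Lt$, and for $i\le r$ the derivative $G_i$ equals $\hat\varphi_i(Lt)/(630\varepsilon_i)$ on a nonblank observation and $0$ on a blank one.*

The proof of Lemma 4.1 is in the appendix.

## 4.2 The shortest stave

**Lemma 4.2** *Let $D=\lfloor\log_2L\rfloor-3\ge1$. There is a $(1,L)$-search problem that is $k$-hard whenever $2^k\le D/6$.*

**Proof of Lemma 4.2.** Take $2^{D+1}$ consecutive integers in $[L/4,3L/4]$. Assign them, two at a time and in order, to the leaves of a complete binary tree of depth $D$. Each node thus owns a block of consecutive integers.

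The parameter $\theta$ chooses one child of every internal node, independently and uniformly. Following these choices down from a node $v$ leads to a leaf. Define $T_v$ on the block of $v$ to be $-1$ up to and including the first integer of that leaf, and $+1$ afterwards.

To generate an observation, *mark* each internal node independently with probability $1/2$. Define $S_v$ on the block of $v$ recursively. At a leaf, $S_v=T_v$. At an internal node $v$, with chosen child $v'$ and other child $v''$, put $S_v=S_{v'}$ on the block of $v'$. On the block of $v''$, put

$$S_v=\begin{cases}S_{v''}&\text{if }v\text{ is unmarked},\\ 2T_v-T_{v''}&\text{if }v\text{ is marked}.\end{cases}$$

Induction gives $\mathbb E[S_v\mid\theta]=T_v$ and $|S_v|\le3$. At an unmarked node, $S_v$ is the concatenation of the children's functions, whichever child is chosen.

Extend $T_{\rm root}$ and $S_{\rm root}$ by $-1$ at the integers to the left and by $+1$ at those to the right, and interpolate linearly. This defines $\varphi_\theta$ and $\hat\varphi$. Let $Z_\theta$ be the interval between the two integers of the *true leaf*, the one reached from the root. Conditions (a) and (b) hold, and different leaves have disjoint intervals.

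Given $k$ observations, call a node *exposed* if it is marked in at least one of them. Give the observer all the marks, the choice at every exposed node, and all choices in the subtree rejected by any exposed node. This information determines the observations. Conditional on it, the undisclosed choices are still independent and uniform.

The path to the true leaf enters no rejected subtree. The posterior probability of the true leaf is therefore $2^{-U}$, where $U$ counts the unexposed nodes on this path. Here $U$ is binomial with parameters $D$ and $2^{-k}$. Writing $\pi$ for the posterior distribution on leaves, the success probability of any rule is at most

$$\mathbb E\max_l\pi(l)\le\Big(\mathbb E\sum_l\pi(l)^2\Big)^{1/2}=\big(\mathbb E\,2^{-U}\big)^{1/2}=(1-2^{-k-1})^{D/2}\le e^{-3/2}<\frac14.\qquad■$$

## 4.3 The second shortest stave

In the plane, the zero can be hidden from exponentially more observations.

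**Lemma 4.3** *Let $K=\lfloor L/2\rfloor\ge2$. There is a $(2,L)$-search problem that is $k$-hard whenever $4^k\le K/8$.*

**Proof of Lemma 4.3.** Identify $\mathbb R^2$ with $\mathbb C$. Place a $K\times K$ board of unit cells in $[L/4,3L/4]^2$, and let $(v,w)$ denote the cell in row $v$ and column $w$. Let $u_0$ be the center of cell $(1,1)$, and put $\Phi_0(u)=(u-u_0)/|u-u_0|$.

*Flows.* Any two maps $\sigma,\tau$ from $\{1,\dots,K\}$ to itself define a flow on the board. For each $v$, one unit runs along row $v$ from $(v,v)$ to $(v,\sigma(v))$. For each $w$, one unit runs along column $w$ from $(\tau(w),w)$ to $(w,w)$. Each cell side is crossed by at most one unit, and the boundary of the board is never crossed.

*The field.* We define a map $\Phi[\sigma,\tau]:\mathbb C\to\mathbb C$. Outside the board, and on every uncrossed cell side, it equals $\Phi_0$. On a side through which a unit enters a cell $B$, it equals $\Phi_0e^{2\pi\mathrm it}$, where $t\in[0,1]$ is arclength along that side, counterclockwise around $B$. These definitions agree at the corners. The winding number around a cell is

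$$\mathbf 1\{\text{the cell is }(1,1)\}+\text{inflow}-\text{outflow}.\tag{4.1}$$

Let $\psi$ denote the values on the boundary of a cell with center $z$. Write a point of the cell as $u=z+\rho(y-z)$, with $y$ on the boundary and $\rho\in[0,1]$.

- If the winding number is nonzero, put $\Phi(u)=\rho\,\psi(y)$.
- If it is zero, write $\psi=e^{\mathrm i\omega}$, with $\omega$ continuous and $\omega\in[0,2\pi)$ at the lower left corner. Put $\Phi(u)=e^{\mathrm i\rho\,\omega(y)}$.

Every cell side is at distance at least $1/2$ from $u_0$. Hence $\psi$ and $\omega$ are bounded and Lipschitz with absolute constants, and so is $\Phi[\sigma,\tau]$. Moreover $|\Phi|\le1$, and on cell $(v,w)$ the field depends only on $\sigma(v)$ and $\tau(w)$.

*The parameter.* Let $\theta=(v_1,\dots,v_K)$ be a uniformly random ordering of $\{1,\dots,K\}$ with $v_1=1$. Set $\sigma(v_j)=v_{j+1}$ and $\tau(v_{j+1})=v_j$ for $j<K$, with $\sigma(v_K)=v_K$ and $\tau(1)=1$. Let $\varphi_\theta=\Phi[\sigma,\tau]$, and let $Z_\theta$ be the interior of cell $(v_K,v_K)$.

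The flow carries one unit from $(1,1)$ to $(v_K,v_K)$. By (4.1), every cell other than $(v_K,v_K)$ has winding number zero. Thus $|\varphi_\theta|=1$ off $Z_\theta$, so some coordinate has modulus at least $1/\sqrt2$ there. Condition (b) follows on the board, because the board lies in $[L/4,3L/4]^2$. It follows off the board because the field there points away from $u_0$.

*The observations.* Obtain $\hat\sigma$ from $\sigma$ by resetting each entry $\sigma(v)$ to $v$, independently with probability $1/2$. Obtain $\hat\tau$ from $\tau$ in the same way, independently. With $\iota$ the identity map, put

$$\hat\varphi=4\Phi[\hat\sigma,\hat\tau]-2\Phi[\hat\sigma,\iota]-2\Phi[\iota,\hat\tau]+\Phi[\iota,\iota].$$

At each point the field depends on at most one entry of each map. Therefore

$$4\,\mathbb E\,\Phi[\hat\sigma,\hat\tau]=\Phi[\sigma,\tau]+\Phi[\sigma,\iota]+\Phi[\iota,\tau]+\Phi[\iota,\iota].$$

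Likewise $2\,\mathbb E\,\Phi[\hat\sigma,\iota]=\Phi[\sigma,\iota]+\Phi[\iota,\iota]$, and similarly for $\hat\tau$. Hence $\mathbb E[\hat\varphi\mid\theta]=\varphi_\theta$ and $|\hat\varphi|\le9$, which gives (a).

*Hardness.* Give the observer all $k$ pairs $(\hat\sigma,\hat\tau)$. Call the link $v_j\to v_{j+1}$ *hidden* if both $\sigma(v_j)$ and $\tau(v_{j+1})$ are reset in every pair. The number $J$ of hidden links is binomial with parameters $K-1$ and $4^{-k}$.

The visible links form $J+1$ directed segments, one of which starts at $1$. Every ordering that starts at $1$ and contains these links has the same likelihood $2^{-2k(K-1)}$, and every other ordering has likelihood zero. So, conditional on the data, the other $J$ segments occur in uniformly random order. If $J\ge1$, then $v_K$ is uniform among their $J$ last elements. The success probability of any rule is at most

$$\mathbb E\frac1{\max\{J,1\}}\le\mathbb E\frac2{J+1}\le\frac{2\cdot4^k}{K}\le\frac14.\qquad■$$

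## 4.4 The minimax rate

**Proof of Theorem 4.1.** Take $m=\lfloor(M-6)/4\rfloor\ge M/13$ and $b=\lfloor c_0/\varepsilon\rfloor$. For small $\varepsilon_0$ we have $b\ge\max\{4,\varepsilon^{-1/2}\}$, so $\ln L\ge H/26$. Since $H\ge10\ln(1/\varepsilon_0)$, a further decrease of $\varepsilon_0$ ensures

$$D/6\ge\sqrt H,\qquad K/8\ge e^{H/52}.$$

Take $r=1$ if $s_1\le c\ln H$, and $r=2$ otherwise. Apply Lemma 4.1 to the problem of Lemma 4.2 or Lemma 4.3, respectively.

The pattern of blank observations is independent of $\theta$. The number of nonblank observations has mean at most $4900\,r s_r$. With probability at least $3/4$, it is at most $k=\lfloor19600\,rs_r\rfloor$. For small $c$, the bounds above show that the search problem is $k$-hard.

By Lemma 4.1(ii), a profile that meets all tolerances yields the point $\Theta(\hat x)\in Z_\theta$. Thus every procedure succeeds with probability at most $1/4+1/4$ on average over $\theta$, and hence with probability at most $1/2$ for some $\theta$.

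Finally, by Lemma 4.1(ii) and (iii), an exact equilibrium has $Lt\in Z_\theta$. Then $t$ is interior, so $\varphi_\theta(Lt)=0$. In both constructions $\varphi_\theta$ has exactly one zero, so the equilibrium is unique. ■

Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which the common tolerance $\varepsilon_i=\varepsilon$ is attainable.

**Corollary 4.1** *For $M\ge10$ and $N_1\le\dots\le N_M$, the quantity $\varepsilon^*$ equals (1.1) up to absolute constant factors.*

**Proof of Corollary 4.1.** Put $\Lambda=\ln(M\ln(eN_1))$, $y=N_2/M$ and $\Lambda'=\ln(e+y)$. The two square roots in (1.1) are $\alpha=\sqrt{\Lambda/N_1}$ and $\beta=\sqrt{\Lambda'/y}$.

For the upper bound, take $\varepsilon=\sqrt C(\alpha+\beta)$, where we may assume $C\ge1$. If $\varepsilon>1/e$, use $\varepsilon^*\le1$. Otherwise $\ln(1/\varepsilon)\le\min\{\ln(eN_1),\Lambda'\}$, so Theorem 3.1 applies.

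For the lower bound, fix $c'\le\varepsilon_0$ with $8c'^2\le c$. First take $\varepsilon=c'\min\{1,\alpha\}$. Then $N_1\le\Lambda/\varepsilon^2$, so $\ln(eN_1)\le(3+\ln\Lambda)\ln(1/\varepsilon)$. Consequently

$$\Lambda\le\ln H+\ln(3+\ln\Lambda)\le\ln H+1+\Lambda/2.$$

As $\ln H>2$, this gives $\Lambda\le3\ln H$, and so $s_1\le c'^2\Lambda\le c\ln H$.

Next take $\varepsilon=c'\min\{1,\beta\}$. If $y<4$, then $\Lambda'\le2$. If $y\ge4$, then $\Lambda'\le\sqrt y$, so $\ln(1/\varepsilon)\ge\frac14\ln y\ge\Lambda'/8$. In both cases $\Lambda'\le8\ln(1/\varepsilon)$, and so $s_2\le c'^2M\Lambda'\le cH$.

By Theorem 4.1, neither tolerance is attainable. ■

# 5 Sample Average Approximation and Regular Games

## 5.1 Sample average approximation

The SAA game replaces each $F_i$ by its sample average. If an arbitrary equilibrium of this game is accepted, the full factor $H$ falls on the shortest stave.

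**Proposition 5.1** *For sufficiently small absolute constants $c$ and $\varepsilon_0$, let $M\ge10$, $0<\varepsilon_i\le\varepsilon\le\varepsilon_0$ and $s_1\le cH$. Then there is a game satisfying (A1–3), in which only player 1 has a random cost, such that with probability at least $1/2$ some SAA equilibrium has $R_1>\varepsilon_1$.*

**Proof of Proposition 5.1.** Choose $L$ as in the proof of Theorem 4.1. Put $a=\lceil L/4\rceil$, $K'=\lfloor L/4\rfloor$ and $Z=[a,a+1]$. On the integers, let $\varphi$ equal $-1$ up to $a$ and $+1$ afterwards. Let $\hat\varphi$ agree with $\varphi$ except at $a+2,\dots,a+1+K'$, where its values are independent and uniform on $\{-1,3\}$. Interpolate linearly and apply Lemma 4.1.

With probability at least $3/4$, the number $k$ of nonblank observations is at most $19600s_1$. For small $c$ and $\varepsilon_0$, this implies $2^k\le K'/2$.

If $k=0$, the sample cost of player 1 vanishes, and we take $u=L$. If $k\ge1$, then with conditional probability at least $1-e^{-K'2^{-k}}>3/4$, all $k$ copies equal $-1$ at one of the $K'$ points. Their sum is positive at $L$, so it has a zero $u\in(a+1,L)$.

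In either case, the profile of Lemma 4.1(iii) with $t=u/L$ is an SAA equilibrium. The other players have zero regret there, and $u\notin Z$. By Lemma 4.1(ii), $R_1>\varepsilon_1$. ■

## 5.2 Lipschitz and bounded sampled gradients

The SAA literature usually assumes that the sampled functions themselves are Lipschitz. The separation between $\ln M$ and $M$ persists under this assumption.

**Proposition 5.2** *Let $M\ge10$ and $0<\varepsilon_i\le\varepsilon_0$, and suppose that $s_1\le c\ln M$ or $s_2\le cM$. Then the tolerances are not attainable even among games for which*

$$|G_i(x,\xi_i)|\le\kappa_i(\xi_i),\qquad|G_i(x,\xi_i)-G_i(y,\xi_i)|\le\kappa_i(\xi_i)\|x-y\|_\infty,$$

*with $\mathbb E\kappa_i^2$ bounded by an absolute constant. If all $\varepsilon_i=\varepsilon_0$, then $\kappa_i$ itself can be bounded by an absolute constant.*

**Proof of Proposition 5.2.** Apply Theorem 4.1 with $\varepsilon=\varepsilon_0$. Then $H\ge M$, and $b$ is an absolute constant. By (A.2) and the estimate preceding it, for $i\le r$ we may take $\kappa_i=O(1/\varepsilon_i)$ on nonblank observations and $\kappa_i=0$ on blank ones. Nonblank observations have probability $(70\varepsilon_i)^2$. For the other players take $\kappa_i=1$. ■

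# 6 Conclusion

For games satisfying (A1–3) with at least ten players, the bucket has two limiting staves. Every player needs $N_i\varepsilon^2$ to be at least of order $\ln H$, and all players but one need it to be at least of order $H$. The exception arises because the equilibria of the other players contain a continuum that can be bisected. With two poorly informed players, the search takes place on a surface, where a line with many indistinguishable ends can be hidden.

Some questions remain. First, Algorithm 1 may take exponential time, and its first two steps are centralized. Second, our lower-bound games are not contractive, so the result does not describe the narrower class analyzed in [16]. Third, for small $\varepsilon$ the lower bounds use rare, large observations, as (A3) permits. For uniformly bounded gradients, Proposition 5.2 and Theorem 3.1 settle the dependence on $M$ at a fixed small accuracy, but not the joint dependence on $M$ and $\varepsilon$.

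# Appendix

**Proof of Lemma 4.1.** Put $\delta=1/100$. Define $\Psi:\mathbb C\to\mathbb C$ by $\Psi(0)=0$ and

$$\Psi(w)=\min\{1,2|w|\}\,(w/|w|)^b.$$

This map is $2b$-Lipschitz.

*Auxiliary players.* To each player $i\le r$ attach a chain of $m+1$ pairs of players. Encode the strategies $(y_j,z_j)$ of pair $j=0,\dots,m$ as $w_j=(2y_j-1)+\mathrm i(2z_j-1)$. Their targets are $\zeta_0=e^{\mathrm ix_i}$ and $\zeta_j=\Psi(w_{j-1})$ for $j\ge1$. The two players of pair $j$ have costs

$$\frac{(\operatorname{Re}(w_j-\zeta_j))^2}{32b}\qquad\text{and}\qquad\frac{(\operatorname{Im}(w_j-\zeta_j))^2}{32b}.$$

These costs are convex in the player's own strategy. Their derivatives are bounded by $1$, with Lipschitz constant at most $(2+4\sqrt2\,b)/(8b)\le1$. The targets are feasible, so each cost equals the corresponding regret. Give every remaining player $l$ the cost $x_l^2/2$.

*Decoding a chain.* For a chain $w=(w_0,\dots,w_m)$, put

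$$d(w)=\max\Big\{\min_{t\in[0,1]}|w_0-e^{\mathrm it}|,\ \max_{1\le j\le m}|w_j-\Psi(w_{j-1})|\Big\}.$$

On $\{d\le2\delta\}$, induction gives $|w_j|\ge0.98$ and $|\Psi(w_j)|=1$. On this set define, using principal arguments,

$$\vartheta_0=\operatorname{Arg}w_0,\qquad\vartheta_j=b\,\vartheta_{j-1}+\operatorname{Arg}\big(w_j/\Psi(w_{j-1})\big).$$

The last term has modulus at most $0.03$. Each $\vartheta_j$ is continuous and, since $b$ is an integer, $e^{\mathrm i\vartheta_j}=w_j/|w_j|$. Thus $\vartheta_m$ is locally a branch of $\arg w_m$. Its local Lipschitz constant is therefore absolute, although its range has length about $L$.

Let $\Theta_i(x)$ be $\vartheta_m$ for the chain of player $i$, and put $\Theta_i=0$ where $d>2\delta$. Let $\chi(x)$ be the product over the $r$ chains of $\min\{1,\max\{0,2-d/\delta\}\}$. Neither $\Theta$ nor $\chi$ depends on $x_1,\dots,x_r$.

Suppose that all auxiliary players have regret at most $\varepsilon$. Then $|w_j-\zeta_j|\le8\sqrt{b\varepsilon}\le\delta$ for all $j$, provided $c_0$ is small. Hence

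$$\chi(x)=1,\qquad|\Theta_i(x)/L-x_i|\le0.03\sum_{j\ge0}b^{-j}\le0.04.\tag{A.1}$$

*Random costs.* For each realization $\hat\varphi$, the function $\chi\cdot(\hat\varphi_i\circ\Theta)$ is continuous on $X$ and vanishes off $\{\chi>0\}$. On $\{\chi>0\}$ it is locally $O(b)$-Lipschitz. Restricting it to line segments shows that it is $O(b)$-Lipschitz on $X$ for $\|\cdot\|_\infty$, with an absolute implied constant.

For $i\le r$, let $\xi_i$ be distributed as in (i). Put $f_i(x,\xi_i)=x_i\,G_i(x,\xi_i)$, where

$$G_i(x,\text{blank})=0,\qquad G_i(x,\hat\varphi)=\frac{\chi(x)\,\hat\varphi_i(\Theta(x))}{630\,\varepsilon_i}.\tag{A.2}$$

This cost is linear in $x_i$ and does not depend on $\theta$. We have

$$\mathbb EG_i^2\le\frac{81\,(70\varepsilon_i)^2}{(630\,\varepsilon_i)^2}=1,\qquad g_i(x)=\frac{70}9\,\varepsilon_i\,\chi(x)\,\varphi_{\theta,i}(\Theta(x)).$$

The function $g_i$ is bounded by $8\varepsilon$ and is $O(b\varepsilon)$-Lipschitz. So, for small $c_0$, we have $70\varepsilon_i\le1$ and (A1–3) hold.

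*Verification of (ii) and (iii).* Suppose that $x$ meets all tolerances and $\Theta(x)\notin Z_\theta$. Take the coordinate $i$ given by Definition 4.1(b). By (A.1), $|g_i(x)|\ge70\varepsilon_i/(9\sqrt2)$, and player $i$ can move a distance of at least $0.21$ in the direction that lowers its cost. By linearity,

$$R_i(x)\ge0.21\cdot\frac{70}{9\sqrt2}\,\varepsilon_i>\varepsilon_i,$$

a contradiction. This proves (ii).

The players $i>r$ all best respond exactly when $w_j=\zeta_j$ throughout each chain and the remaining strategies are zero. Then $w_j=e^{\mathrm ib^jx_i}$ in the chain of player $i\le r$, so $\chi=1$ and $\Theta_i=Lx_i$. Now (A.2) gives (iii). ■
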